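# Near-Optimal Minimum Density Hyperplanes for Log-Concave Mixtures from a Data Stream, in Linear Memory and Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent estimates a low-density hyperplane in $\mathbb R^d$ while storing $O(d)$ numbers, but its published guarantee concerns only stationary points. We show that the same order of memory suffices to come within any fixed additive error of the *global* minimum, using time and a number of i.i.d. observations that are polynomial in $d$. The result holds for mixtures of a fixed number of components whose weights are bounded below and whose means and Poincaré constants are bounded. This includes Gaussian and arbitrary log-concave components with bounded, possibly unequal, covariances, and no separation is assumed. The objective is smoothed with a fixed bandwidth, which can be removed when the projected densities are uniformly Lipschitz. The same resources suffice to optimise jointly all hyperplanes in a hierarchy of fixed depth, for a Lipschitz criterion and bounded offsets. The degree of the polynomial depends on the accuracy and the other fixed parameters, and is far too large for practical use.

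## 1 Introduction

Density based clustering places the boundaries between clusters where there is little probability mass. The simplest boundaries are hyperplanes,
$$H(v,b)=\{x\in\mathbb R^d: v^\top x=b\},\qquad \|v\|=1.$$
The integral over $H(v,b)$ of the density of a random vector $X$ equals $f_{v^\top X}(b)$, the density of $v^\top X$ at $b$. A minimum density hyperplane minimises this quantity among hyperplanes passing near the mean. Ben-David et al. (2009) studied its consistent estimation, and Pavlidis et al. (2016) developed it into a clustering method.

Hofmeyr (2021) made the method fully incremental. His algorithm sees one observation at a time, stores little more than the current hyperplane, and approaches the stationary points of the objective. The objective is not convex, however, and a stationary hyperplane may pass straight through a cluster. There are two obvious ways to obtain a global guarantee. One may store $O(d)$ observations, and so $O(d^2)$ numbers, and search exhaustively. Or one may keep the memory linear and test exponentially many hyperplanes in turn on fresh data. Both give up what makes an incremental method attractive in high dimensions.

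In this paper we show that neither sacrifice is necessary. For a broad non-parametric class of finite mixtures and any fixed accuracy, a globally near-optimal hyperplane can be found with $O(d\log d)$ bits, in polynomial time, from polynomially many observations.

Earlier global guarantees rely on more specific structure. Brubaker and Vempala (2008), Moitra and Valiant (2010) and Davis et al. (2021) treat Gaussian mixtures. Cao and Vempala (2023) recover a band deleted from an affine image of a symmetric log-concave product distribution. These methods have a much better dependence on the accuracy than ours, but they are formulated in terms of $d\times d$ matrices. Quadratic memory cannot always be avoided. Parity learning requires either quadratic memory or exponentially many observations (Raz, 2016), and finding a linear separator in a worst-case stream requires quadratic memory (Dagan et al., 2019). For hidden-direction problems, trade-offs between memory and sample size are proved by Dudeja and Hsu (2024) and in the recent preprint arXiv:2612.42591. We know of no earlier global guarantee for log-concave mixtures that combines subquadratic memory with polynomially many observations.

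Our main step reduces the dimension from $d$ to $d^{1/4}$ while approximately preserving the optimal value. The subspace and the cumulant tensors defining it are too large to store, so they are recomputed from new observations whenever needed. Within this memory limit our splitting procedure separates only those components whose cumulants are polynomially far apart. The reduction is therefore designed to tolerate unresolved differences of size $d^{1/10}$.

Several ingredients are borrowed. Polynomial variance bounds from the Poincaré inequality were used for clustering by Kothari and Steinhardt (2017), and with implicitly represented tensors by Liu and Li (2022). The idea that a random contraction of a tensor exposes a hidden direction with inverse polynomial probability comes from tensor decomposition (Ge and Ma, 2015; Ma et al., 2016). Random rounding makes estimates repeatable, as in Saks and Zhou (1999) and Impagliazzo et al. (2022). We also use an energy increment argument in the manner of Frieze and Kannan (1999), and the near-Gaussianity of diffuse projections (Diaconis and Freedman, 1984).

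Section 2 states and proves the main result, deferring technical details to the appendix. Section 3 treats hierarchies of hyperplanes, and Section 4 discusses what remains open.

## 2 Incremental Global Estimation of Minimum Density Hyperplanes

We observe independent copies of $X$, one at a time, and an observation is lost unless it is stored. Let $\mu=E[X]$ and let $\phi_h$ be the $N(0,h^2)$ density. For $C>0$ and $\alpha\ge0$, the objective of Hofmeyr (2021) and its smoothed version are
$$O(v,b)=f_{v^\top X}(b)+C(|b-v^\top\mu|-\alpha)_+^2,$$
$$O_h(v,b)=E[\phi_h(v^\top X-b)]+C(|b-v^\top\mu|-\alpha)_+^2 .$$
We assume the following, for known constants $k,\omega,P$.

1. The law of $X$ is $\sum_{i=1}^k\pi_iF_i$, with every $\pi_i\ge\omega$.
2. Each $F_i$ satisfies the Poincaré inequality $\mathrm{Var}(g)\le P\,E\|\nabla g\|^2$ for locally Lipschitz $g$.
3. The mean of each $F_i$ has squared norm at most $P$.

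Assumption 2 holds for every Gaussian with covariance at most $PI$. Bizeul, Klartag and Lehec (2026, Theorem 1.1), building on work of Song and Zhang, prove that every log-concave law has Poincaré constant at most a universal multiple of the largest eigenvalue of its covariance. Assumption 2 therefore covers all log-concave components with bounded covariance. This is our only use of that theorem.

**Theorem 1.** *Fix $k,\omega,P,C,\alpha$ and $h,\varepsilon>0$. There are a constant $c$ and a randomised algorithm with the following properties for all $d\ge2$ and all $X$ satisfying Assumptions 1–3. The algorithm uses at most $d^c$ observations, $d^c$ time and $c\,d\log d$ bits of memory. With probability at least $0.99$ it returns $(\hat v,\hat b)$ with*
$$O_h(\hat v,\hat b)\le\min_{\|v\|=1,\;b\in\mathbb R}O_h(v,b)+\varepsilon .$$
*If all the densities $f_{v^\top X}$, $\|v\|=1$, are Lipschitz with a fixed constant $L_0$, then the same holds with $O$ in place of $O_h$.*

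The Lipschitz condition holds, for example, for Gaussian mixtures whose covariances are also bounded below.

We use the following notation. For a symmetric tensor $T$ of order $m$, $T(x_1,\dots,x_j)$ is the tensor of order $m-j$ obtained by contraction, and $T[x]=T(x,\dots,x)$. The Frobenius norm is $\|T\|_F$. We write $\|T\|_\star$ for the largest operator norm of $T$ arranged as a $d^j\times d^{m-j}$ matrix, $1\le j<m$, and for the Euclidean norm when $m=1$. Eigenvalues $\lambda_1,\lambda_2,\dots$ are in decreasing order.

Implied constants depend only on the fixed parameters, and never on $d$ or on the tolerance $\delta$ below. A quantity is *negligible* if it is at most $d^{-M}$, where the constant $M$ can be made as large as we wish by increasing the implied constants.

### 2.1 Reducing the Dimension

Call an array of polynomially many $O(\log d)$-bit numbers *recomputable* if it has two properties. It is fixed once the algorithm's stored random choices are fixed. Any entry can be produced, with exponentially small error probability, using $O(d\log d)$ bits and polynomially many operations and fresh observations.

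Suppose that a deterministic computation reads recomputable arrays and uses polynomial time and $O(d\log d)$ bits. Then its output is also recomputable, since it can be rerun whenever an entry is requested. Nesting $L$ such computations costs $d^{O(L)}$ time and $O(Ld\log d)$ bits.

**Proposition 2.** *Fix $D\ge2$. Let $d$ be large, and let $\delta\ge(\log d)^{-1/3}$ be sufficiently small. There is a randomised procedure with the following property, for every $X$ satisfying Assumptions 1–3 and every unit vector $u$. With probability $d^{-O(\delta^{-4})}$, its random choices define a $d\times d'$ matrix $U$ such that $d'\le d^{1/4}$, $\|U\|\le1$, $U^\top U-I$ is negligible, and some unit $x\in\mathbb R^{d'}$ satisfies*
$$\big|E(x^\top U^\top X)^j-E(u^\top X)^j\big|=O(\delta),\qquad j\le D. \tag{1}$$
*Entries of $U$ can be recomputed with $d^{O(\delta^{-2})}$ time and observations and $\delta^{-O(1)}d\log d$ bits.*

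The procedure does not know $u$. We first show how the proposition gives the theorem.

*Proof of Theorem 1.* Taking $b=v^\top\mu$ gives $O_h\le1/h$, so the optimal offset lies in a fixed bounded interval. Let $u$ be an optimal direction. For $b$ in this interval, $|O_h(v,b)-O_h(u,b)|$ is at most a constant times the Wasserstein distance $W_1$ between the laws of $v^\top X$ and $u^\top X$. By the first part of the appendix, there are constants $D$ and $\varepsilon'>0$ such that this difference is at most $\varepsilon/2$ whenever the first $D$ moments agree to within $\varepsilon'$. Call such a $v$ *good*.

Fix a small constant $\bar\delta$ and suppose that $d$ is large. A *trial* applies Proposition 2 repeatedly, in dimensions $d_0=d$ and $d_{j+1}\le d_j^{1/4}$, for as long as $d_j>\log d$. At level $j$ it uses the tolerance
$$\delta_j=\max\{\bar\delta/(j+1)^2,\;(\log d_j)^{-1/3}\}.$$
The observations at level $j$ are $U_{j-1}^\top\cdots U_0^\top X$. They satisfy Assumptions 1–3, since these are preserved by linear maps of norm at most one. The target at each level is the vector $x$ supplied by the previous level.

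Because $\log d_j$ decreases geometrically,
$$\sum_j\delta_j\le2\bar\delta+O\big((\log\log d)^{-1/3}\big),\qquad \sum_j\delta_j^{-4}\log d_j=O(\bar\delta^{-4}\log d). \tag{2}$$
The trial ends by drawing a uniform unit vector in the last space, mapping it back to $\mathbb R^d$ and normalising. The last space has dimension at most $\log d$, so the draw is within $\bar\delta$ of the target with probability $\bar\delta^{O(\log d)}$. By (1) and (2), if $\bar\delta$ is small enough then the trial returns a good vector with probability at least $d^{-c'}$, for a constant $c'$.

Only $U_0$ needs to be recomputed during the trial, and $\delta_0=\bar\delta$ is a constant. The later matrices have $O(\sqrt d)$ entries in total and are stored. A trial therefore takes polynomial time and $O(d\log d)$ bits.

Run $6d^{c'}$ trials in succession. After each one, use $O(d)$ fresh observations to estimate $O_h(v,b)$ on a fixed fine grid of offsets, and retain only the best pair so far. Projections of $X$ have uniformly exponential tails, so all the estimates are accurate to $\varepsilon/8$ except with exponentially small probability. This proves the first claim for large $d$. For bounded $d$ we simply test a finite net of hyperplanes.

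The last claim follows from $|O-O_h|\le L_0h$, on taking $h=\varepsilon/(4L_0)$ and accuracy $\varepsilon/2$. ∎

### 2.2 Computing Without Storing

Observations are clipped at $\pm d$ in each coordinate and rounded to $O(\log d)$ bits. This has a negligible effect on moments of bounded order. The arguments below tolerate negligible perturbations of the observations, including those which arise at the later levels of a trial.

**Lemma 3.** *Suppose that membership of a set $\mathcal A$ can be decided from recomputable arrays in polynomial time with $O(d\log d)$ bits. With probability at least $1/2$ over one stored random number, the moments $E[1_{\mathcal A}(X)X^{\otimes j}]$, $0\le j\le2D$, are within negligible error of a recomputable array.*

*Proof.* Let $N$ be the number of entries. Take a grid with negligible spacing $\gamma$ and a random offset. With probability at least $1/2$, none of the $N$ expectations is within $\gamma/(8N)$ of a grid point. Define the array by rounding the expectations down to the grid. By Hoeffding's inequality, rounding down an average of polynomially many fresh observations gives exactly the same value, except with probability $e^{-d}$. ∎

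For a set $G$ of components, let $\kappa^G_j$ be the $j$th cumulant tensor of the normalised sub-mixture on $G$. Write $\kappa_j^i$ when $G=\{i\}$. The next two lemmas are proved in the appendix.

**Lemma 4.** *Each component satisfies $\|\kappa^i_j\|_\star=O(1)$ for $j\le D$. Moreover, for large $d$, with probability $d^{-O(1)}$ a randomised procedure determines a partition of the components into groups such that, for each group $G$, the tensors $\kappa_j^G$ are recomputable up to negligible error and*
$$\|\kappa^G_j-\kappa^i_j\|_F\le d^{1/10},\qquad i\in G,\ j\le D.$$

We identify symmetric matrices with quadratic forms. Let $\mathrm{top}(A,r)$ denote a subspace of dimension at most $3r$ such that
$$w^\top Aw\le(\lambda_{r+1}(A)+\delta^2)\|w\|^2\quad\text{for all } w\perp\mathrm{top}(A,r). \tag{3}$$
Also define the ramp function $\psi_{\nu,\tau}(x)=\min\{1,(x-\nu)_+/\tau\}$.

**Lemma 5.** *Let $A$ be a symmetric $d\times d$ matrix of polynomially bounded norm which is recomputable up to negligible error. Then so is $\psi_{\nu,\tau}(A)$, for $\tau\ge1/d$. For $1\le r\le d^{1/4}$, some choice of $\mathrm{top}(A,r)$ has a recomputable spanning set. The span of $O(d^{1/4})$ recomputable vectors has an orthonormal basis which is recomputable up to negligible error.*

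### 2.3 Constructing the Subspace

Let $\mathcal T$ be a collection of boundedly many symmetric tensors on $\mathbb R^d$, of orders at most $D$, which includes the identity matrix. Let $R=d^{1/10}$. Suppose that each $T\in\mathcal T$ satisfies
$$|T(x_1,\dots,x_m)|\le\prod_i\|x_i\|,\qquad T=T^\circ+T',\quad\|T^\circ\|_\star\le1,\quad\|T'\|_F\le R, \tag{4}$$
where $T^\circ$ and $T'$ are symmetric. The algorithm does not know this decomposition.

Let $Q_1,\dots,Q_q$ be the members of order two. Let $\Theta$ be a $\delta$-net, of size $\delta^{-O(1)}$, of the unit sphere of $\ell_1^q$, and put $A_\theta=\sum_l\theta_lQ_l$. Set
$$\rho=\lceil R^2/\delta^2\rceil,\qquad L=\lceil\delta^{-2}\rceil,\qquad\beta=\delta^{-1}\sqrt{(2D+2)\log d}.$$

**Algorithm 1: Construction of the subspace.**

1. Let $V_0$ be the span of
   - (a) the tensors of order one;
   - (b) $\mathrm{top}(A_\theta,\rho)$, for $\theta\in\Theta$;
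   - (c) $\mathrm{top}(w\mapsto\|T(w)\|_F^2,\ \rho)$, for $T$ of order at least three.
2. For $t=0,\dots,L-1$, draw $y_t\sim N(0,\beta^{-2}I)$. Let $V_{t+1}$ be the span of $V_t$ and
   - (a) $\mathrm{top}\big(w\mapsto\sum_e\|T(e,w)\|_F^2,\ \lceil2(\dim V_t+R^2)/\delta^2\rceil\big)$, for $T$ of order at least two, where $e$ runs over an orthonormal basis of $V_t$;
   - (b) $\mathrm{top}(w\mapsto\|T(y_t,w)\|_F^2,\ 9\rho)$, for $T$ of order at least three.
3. Draw independent $g_\theta\sim N(0,I)$. Return the span $V$ of $V_L$ and the vectors $\psi_{\nu,\delta}(A_\theta)g_\theta$, for $\theta\in\Theta$ and $\nu\in\delta\mathbb Z\cap[-2,2]$.

**Lemma 6.** *For $d$ and $\delta$ as in Proposition 2, $\dim V\le d^{1/5+o(1)}$. For every unit vector $u$, with probability $d^{-O(\delta^{-4})}$ there is a unit $u'\in V$ such that $|T[u']-T[u]|=O(\delta)$ for all $T\in\mathcal T$.*

*Proof.* We have $\dim V_0\le\delta^{-O(1)}R^2$, and each pass through step 2 multiplies $\dim V_t+R^2$ by $O(\delta^{-2})$. Since $L=O((\log d)^{2/3})$, the dimension bound follows.

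We analyse the algorithm under a shifted law, in which $y_t=u+z_t/\beta$ with $z_t$ independent standard Gaussian vectors. The likelihood ratio of the shifted law to the true one has second moment $e^{L\beta^2}$. By the Cauchy–Schwarz inequality, an event with shifted probability at least $1/2$ has true probability at least $e^{-L\beta^2}/4=d^{-O(\delta^{-4})}$. It is therefore enough to obtain probability $1/2$ under the shifted law.

Let $a_t$ be the projection of $u$ onto $V_t$, and let $w_t=u-a_t$.

*Deterministic bounds.* Arrange $T$ as a $d\times d^{m-1}$ matrix. By (4), its $(\rho+1)$th singular value is at most $1+R/\sqrt\rho\le2$. Step 1(c) and (3) then give, for $m\ge3$,
$$\|T(w_t)\|_F\le3. \tag{5}$$
The form in step 2(a) is positive semidefinite with trace $\sum_e\|T(e)\|_F^2\le2(\dim V_t+R^2)$. The eigenvalue appearing in (3) is thus at most $\delta^2$, and for $m\ge2$,
$$\|T(a_t,w_{t+1})\|_F\le2\delta. \tag{6}$$

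*The random contractions.* Let $m\ge3$, and arrange tensors of order $m-1$ as $d\times d^{m-2}$ matrices. We use Theorem 1.5 of Tropp (2012). For $n_1\times n_2$ matrices $B_l$ and independent standard Gaussians $\xi_l$, it states that
$$\Pr\Big(\Big\|\sum_l\xi_lB_l\Big\|\ge s\Big)\le(n_1+n_2)e^{-s^2/2\sigma^2},\qquad\sigma^2=\max\Big\{\Big\|\sum_lB_lB_l^\top\Big\|,\Big\|\sum_lB_l^\top B_l\Big\|\Big\}.$$
When the $B_l$ are the coordinate slices of $T^\circ$, both sums are Gram matrices of arrangements of $T^\circ$, so $\sigma\le1$. Now consider the events
$$\|T^\circ(z_t)\|\le\delta\beta,\qquad\|T'(z_t)\|_F\le\beta R,\qquad\|T(z_t,\underbrace{w_t,\dots,w_t}_{m-2})\|\le\delta\beta. \tag{7}$$
The first fails with probability at most $2/d$. The second fails with probability at most $\beta^{-2}$, by Markov's inequality. The vector $w_t$ is independent of $z_t$, so by (5) the vector in the third event has expected squared norm at most $9$. That event fails with probability $O(1/\log d)$. Since $L=o(\log d)$, all of (7) holds for all $t$ and $T$ with probability $1-o(1)$.

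On this event, write
$$T(y_t)=T^\circ(z_t)/\beta+\big(T(u)+T'(z_t)/\beta\big).$$
The first term has operator norm at most $\delta$, and the second has Frobenius norm at most $3R$. The $(9\rho+1)$th singular value of $T(y_t)$ is therefore at most $2\delta$, and step 2(b) gives $\|T(y_t,w_{t+1})\|_F\le3\delta$. Substituting $u=y_t-z_t/\beta$ and using the third bound in (7),
$$|T(u,w_{t+1},w_t,\dots,w_t)|\le4\delta. \tag{8}$$
This is valid even though $w_{t+1}$ depends on $z_t$, because (7) bounds the norm of the whole vector against which $w_{t+1}$ is tested.

*Discarding the residual.* The increments $a_{t+1}-a_t$ are orthogonal, and their squared norms sum to at most one. Hence $\|w_t-w_{t+1}\|\le\delta$ for some $t<L$. Fix this $t$, and write $a=a_t$ and $w=w_t$.

By (4) and (6), every full contraction of $T$ with copies of $a$ and $w$ in which both occur is at most $3\delta$ in absolute value. For $m\ge3$, (4) and (8) give $|T(u,w,\dots,w)|\le5\delta$, and hence $|T[w]|\le8\delta$. Expanding $u=a+w$, and using step 1(a) for order one, we obtain
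$$T[u]=T[a]+O(\delta)\quad(m\ne2),\qquad Q_l[u]=Q_l[a]+Q_l[w]+O(\delta). \tag{9}$$
The residual $w$ thus matters only through the quadratic forms. It remains to imitate it by a vector in $V$.

*Matching the quadratic forms.* For each $\theta\in\Theta$, choose $\nu\in\delta\mathbb Z$ with $\nu+\delta\le\lambda_{\rho+1}(A_\theta)<\nu+2\delta$. Let $W_\theta$ be $\psi_{\nu,\delta}(A_\theta)^2$, normalised to have trace one. Then $W_\theta\preceq I/\rho$ and $\mathrm{tr}(A_\theta W_\theta)\ge\nu$. By step 1(b),
$$w^\top A_\theta w\le\|w\|^2\,\mathrm{tr}(A_\theta W_\theta)+3\delta. \tag{10}$$

Let $\mathcal K\subset\mathbb R^q$ be the convex hull of the points $(\|w\|^2\mathrm{tr}(Q_lW_\theta))_l$, for $\theta\in\Theta$. These points and $(Q_l[w])_l$ lie in $[-1,1]^q$. By (10) and the choice of $\Theta$, no functional of unit $\ell_1$ norm separates $(Q_l[w])_l$ from $\mathcal K$ by more than $5\delta$. By duality there are convex weights $c_\theta$ for which $W=\|w\|^2\sum_\theta c_\theta W_\theta$ satisfies
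$$|\mathrm{tr}(Q_lW)-Q_l[w]|\le5\delta,\qquad\mathrm{tr}\,W\le1,\qquad W\preceq I/\rho. \tag{11}$$
The vector $w'=\|w\|\sum_\theta\sqrt{c_\theta}\,W_\theta^{1/2}g_\theta$ belongs to $V$. Given the $y_t$, it has law $N(0,W)$.

Each $T(a,\dots,a,w')$ is centred with variance at most $1/\rho$. Each $Q_l[w']$ has mean $\mathrm{tr}(Q_lW)$ and variance at most $2/\rho$. For $m\ge3$, let $(s_i,e_i)$ be the eigenpairs of $W$. Then
$$E\|T(w',w')\|_F^2=\Big\|\sum_is_iT(e_i,e_i)\Big\|_F^2+2\sum_{i,j}s_is_j\|T(e_i,e_j)\|_F^2\le\frac{3\|T\|_\star^2}{\rho}\le12\delta^2,$$
where we used $\|W\|_F^2\le1/\rho$ and $\|T\|_\star\le2R$.

With probability at least $0.9$, all of these fluctuations are $O(\delta)$ and $\|w'\|=O(1)$. Together with (9) and (11), this gives $T[a+w']=T[u]+O(\delta)$ for every $T\in\mathcal T$. Since $I\in\mathcal T$, we have $\|a+w'\|=1+O(\delta)$. By (4), normalising changes each value by a further $O(\delta)$. ∎

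*Proof of Proposition 2.* Condition on the success of Lemma 4. Let $\mathcal T$ consist of $I$ and the tensors $\kappa_j^G$, the latter divided by a sufficiently large constant. The first condition in (4) holds because projections of the components have bounded moments. The decomposition in (4) is given by Lemma 4.

Apply Lemma 6. The moment $E(v^\top X)^j$ is a weighted average, over groups, of a fixed polynomial in $\kappa^G_1[v],\dots,\kappa^G_j[v]$. The first $D$ moments along $u'$ and $u$ therefore agree to $O(\delta)$. Let $U$ be the computed orthonormal basis of $V$, shrunk negligibly so that $\|U\|\le1$. This gives (1).

We store the $\delta^{-O(1)}$ vectors $y_t$ and $g_\theta$ to negligible error. Everything else is obtained from Lemma 5 by computations nested to depth $O(L)$, which gives the stated resources. The computed subspaces satisfy (3) for the exact forms, so rounding errors do not accumulate through step 2. Rounding in step 3 moves $u'$ negligibly. ∎

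## 3 Clustering with Globally Optimised Hyperplanes

A divisive clustering model places a hyperplane at each of the $\ell$ internal nodes of a binary tree. Fitting the nodes greedily need not give a good tree, since each split determines the data available to its descendants. Our argument allows all the nodes to be optimised together.

Put $Z=(v_i^\top X-b_i)_{i\le\ell}$. We consider criteria of the form
$$J(v_1,b_1,\dots,v_\ell,b_\ell)=\Gamma\big(E[g_1(Z)],\dots,E[g_p(Z)]\big), \tag{12}$$
where $\Gamma,g_1,\dots,g_p$ are fixed, computable Lipschitz functions.

For example, let $\Phi$ be the standard Gaussian distribution function. Define the smoothed membership $m_i(Z)$ of node $i$ as the product of $\Phi(\pm Z_j/h)$ over its ancestors $j$, with signs recording the path to $i$. Then
$$\sum_{i\text{ internal}}E[m_i(Z)\phi_h(Z_i)]+C\sum_{i\text{ leaf}}\big(p_0-E[m_i(Z)]\big)_+$$
has the form (12). It is the total smoothed density on the cluster boundaries, with a penalty for clusters of mass less than $p_0$.

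**Theorem 7.** *Fix $\ell$, a criterion (12), a bounded interval for the offsets, and $\varepsilon>0$. Under Assumptions 1–3, $J$ can be globally minimised to within $\varepsilon$, with probability at least $0.99$, using $d^{O(1)}$ observations and time and $O(d\log d)$ bits.*

*Proof.* Stack the optimal directions into the unit vector $u=\ell^{-1/2}(v_1,\dots,v_\ell)\in\mathbb R^{\ell d}$. Write a general vector in this space as $x=(x_1,\dots,x_\ell)$. Let $\mathcal T$ consist of the identity, the forms $\|x_i\|^2$, and the symmetric tensors of the polynomials
$$x\mapsto\kappa^G_m(x_{i_1},\dots,x_{i_m}),\qquad m\le D,\quad i_1,\dots,i_m\le\ell.$$
Each of the last is an average of copies of $\kappa_m^G$ padded with zeros, and so satisfies (4) after scaling.

Apply Lemma 6 in $\mathbb R^{\ell d}$, and take the span in $\mathbb R^d$ of all blocks of the vectors spanning $V$. For large $d$ this has dimension at most $d^{1/4}$. We obtain Proposition 2 with (1) replaced by agreement, to $O(\delta)$, of the block norms and of all joint moments of order at most $D$.

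The proof of Theorem 1 now applies. The final draw is made in dimension at most $\ell\log d$, each block is normalised, and the moment comparison in the appendix is used in $\mathbb R^\ell$. ∎

## 4 Conclusions

For mixtures satisfying Assumptions 1–3, and at any fixed accuracy, the smoothed minimum density hyperplane problem can be solved globally in polynomial time with the memory of a bounded number of hyperplanes. The same is true of hierarchies of fixed depth with Lipschitz criteria and bounded offsets.

The result establishes what is possible, and does not provide a practical replacement for stochastic gradient descent. The exponent is very large, and we have not made it explicit. Some growth with $k$ and the accuracy should be expected, in view of the statistical query lower bounds of Diakonikolas et al. (2017) for Gaussian mixtures. The optimal exponent remains open, as does the case of mixing weights that tend to zero with the dimension.

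## Appendix

### Finitely many moments determine a projection approximately

The Poincaré inequality implies exponential concentration of Lipschitz functions, with constants depending only on $P$ (Gromov and Milman, 1983). For fixed $\ell$ and unit vectors $v_i$, the vectors $Y=(v_i^\top X)_{i\le\ell}$ therefore satisfy $Ee^{c_1\|Y\|}\le c_2$, with $c_1,c_2>0$ independent of $d$.

For each $\eta>0$ there are $D$ and $\varepsilon'>0$ with the following property. Any two laws which satisfy this bound, and whose moments of order at most $D$ agree to within $\varepsilon'$, are within $\eta$ in $W_1$. To see this, suppose otherwise and take a violating pair for each $D=n$, $\varepsilon'=1/n$. The exponential bound gives a subsequence along which both laws converge in $W_1$, together with all their moments. The limits have the same moments and a finite exponential moment, so they coincide. This is a contradiction.

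### Bounding the cumulants of a component in Lemma 4

Let $X\sim F_i$, and let $K_i(t)=\sum_{j\ge1}\kappa_j^i[t]/j!$ as a formal power series. Define symmetric tensors $A_j(x)$ by
$$e^{t^\top x-K_i(t)}=\sum_{j\ge0}A_j(x)[t].$$
Then $A_0=1$ and $E[A_j(X)]=0$ for $j\ge1$. For symmetric $B$ and a coordinate vector $e_l$, we have $\partial_l\langle B,A_j\rangle=\langle B(e_l),A_{j-1}\rangle$. Applying Assumption 2 repeatedly gives
$$E\langle B,A_j(X)\rangle^2\le P^j\|B\|_F^2. \tag{13}$$

Hence the matrix $M_{pq}=E[A_p\otimes A_q]$ has operator norm at most $P^{(p+q)/2}$. Multiplying two generating functions and taking expectations,
$$K_i(s+t)-K_i(s)-K_i(t)=\log\Big(1+\sum_{p,q\ge1}\langle M_{pq},s^{\otimes p}\otimes t^{\otimes q}\rangle\Big).$$
Compare the terms of degree $p$ in $s$ and $q$ in $t$. The $d^p\times d^q$ arrangement of $\kappa^i_{p+q}$ is a fixed linear combination of Kronecker products of the matrices $M_{p'q'}$, symmetrised on both sides. Operator norms multiply under Kronecker products and do not increase under symmetrisation. Thus $\|\kappa_j^i\|_\star=O(1)$ for $2\le j\le D$. The case $j=1$ is Assumption 3.

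We also need, for each fixed $p$,
$$\|\langle B,A_j(X)\rangle\|_{L^p}=O(\|B\|_F). \tag{14}$$
Assumption 2 applied to $|g|^{p/2}$, followed by Hölder's inequality, gives for $p=4,8,\dots$
$$\|g\|_{L^p}^2\le\|g\|_{L^{p/2}}^2+\tfrac14p^2P\,\|\nabla g\|_{L^p}^2 .$$
Apply this to $g_l=\|\nabla^l\langle B,A_j\rangle\|_F$. We have $g_j=\|B\|_F$ and $\|\nabla g_l\|\le g_{l+1}$, while (13) gives $\|g_l\|_{L^2}=O(\|B\|_F)$. Downward induction on $l$ proves (14).

### Splitting the mixture in Lemma 4

Identify the degree $j$ part of a power series with a symmetric tensor, and denote it by a subscript $j$. On series truncated at degree $D$, the sum of the Frobenius norms of these parts is a submultiplicative norm. Define thresholds by
$$R_D=d^{1/(20D)},\qquad R_{j-1}=R_j^{1/(8D^2)}.$$
Call a set $G$ of components *tight* if $\|(K_i-K_{i'})_j\|_F\le R_j$ for all $i,i'\in G$ and $j\le D$.

Write $\pi_G=\sum_{i\in G}\pi_i$. The cumulant series $K_G$ of the sub-mixture satisfies
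$$K_G-K_i=\log\sum_{i'\in G}\frac{\pi_{i'}}{\pi_G}e^{K_{i'}-K_i}. \tag{15}$$
For a tight group, the right side has truncated norm $O(R_D^D)=O(d^{1/20})$. This gives the bound in the lemma.

We maintain a partition into groups $G$, each with a cell $\mathcal A_G\subset\mathbb R^d$. Up to negligible error, $F_i(\mathcal A_G)$ is one for $i\in G$ and zero otherwise. Initially there is one group, with cell $\mathbb R^d$. By Lemma 3 and the Cauchy–Schwarz inequality, the moments of each sub-mixture up to order $2D$ are recomputable up to negligible error. The same is then true of its cumulants. It remains to split a group which is not tight.

Let $j$ be the first degree at which tightness fails, and put
$$\Psi(x)=\big(e^{t^\top x-(K_G)_{<j}(t)}\big)_j .$$
For $i\in G$,
$$\Psi(x)=(K_i)_j+\big(e^{(K_i-K_G)_{<j}}\,e^{t^\top x-K_i}\big)_j .$$
By (15) and the minimality of $j$, the series $e^{(K_i-K_G)_{<j}}$ has truncated norm $O(R_{j-1}^{D^2})=O(R_j^{1/8})$. Thus (14) gives, for every symmetric $B$ with $\|B\|_F=1$ and every fixed $p$,
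$$\|\langle B,\Psi(X)-(K_i)_j\rangle\|_{L^p(F_i)}=O(R_j^{1/8}). \tag{16}$$

Let $S$ be the $d^j\times d^j$ covariance matrix of $\Psi(X)$ under the sub-mixture. Two of the tensors $(K_i)_j$ are more than $R_j$ apart, and the weights are at least $\omega$. By (16), $\lambda_1(S)=\Omega(R_j^2)$.

For any positive integer $n$, some coordinate vector $e$ has $e^\top S^{2n}e\ge\lambda_1(S)^{2n}/d^j$. Put $B=S^ne/\|S^ne\|$. Jensen's inequality gives
$$B^\top SB=\frac{e^\top S^{2n+1}e}{e^\top S^{2n}e}\ge(e^\top S^{2n}e)^{1/(2n)}\ge\lambda_1(S)\,d^{-j/(2n)} .$$
This is at least $R_j$ for a sufficiently large *constant* $n$. The entries of $S$ are polynomials in the moments. Each entry of $S^ne$ is a sum over boundedly many indices, so it can be computed from the moments in polynomial time and logarithmic space. Hence $B$ is recomputable up to negligible error.

The variance of $\langle B,\Psi(X)\rangle$ is at least $R_j$. By (16), the numbers $\langle B,(K_i)_j\rangle$, $i\in G$, therefore have range $\Omega(R_j^{1/2})$. There are at most $k$ of them, so two consecutive values differ by $\Omega(R_j^{1/2})$. Split $\mathcal A_G$ by comparing $\langle B,\Psi(x)\rangle$ with an integer nearest to the middle of this gap.

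By (16) and Markov's inequality with a large fixed $p$, each component in $G$ falls on one side except with negligible probability. The errors in the computed coefficients and in the observation change the statistic by less than one, except with negligible probability, so they do not affect this conclusion.

At each cell the procedure guesses whether to stop and, if not, guesses $j$, $e$ and the integer threshold. Each guess has polynomially many possibilities, and at most $k-1$ splits are needed. With probability $d^{-O(1)}$ all guesses are correct and all applications of Lemma 3 succeed. The computations are nested to depth $O(k)$. ∎

### Linear algebra in linear memory: proof of Lemma 5

Let $\tilde A$ be the symmetric recomputable approximation to $A$. On an interval of polynomial length containing both spectra, a truncated Chebyshev series of polynomial degree approximates $\psi_{\nu,\tau}$ with negligible error. The three-term recurrence applies this series in $\tilde A$ to a vector while storing a bounded number of vectors. It amplifies rounding errors only polynomially, so $O(\log d)$ bits per entry suffice. Finally,
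$$\|\psi_{\nu,\tau}(A)-\psi_{\nu,\tau}(\tilde A)\|_F\le\|A-\tilde A\|_F/\tau,$$
which proves the first claim.

For $O(d^{1/4})$ recomputable vectors we can store the Gram matrix exactly. Exact elimination on it takes $O(d^{3/4}\log d)$ bits. This yields distances to the span, and Gram–Schmidt coefficients to the precision required. The third claim follows.

For the second claim, put $\tau=\delta^2/8$ and let $\gamma$ be negligible. For a given $\nu$, compute a matrix $F$ within $\gamma^2$ of $\psi_{\nu,\tau}(\tilde A)$ in operator norm. Scan its columns, selecting each one whose distance from the span of those already selected exceeds $\gamma$. Only the indices and the Gram matrix are stored. Abandon the scan if more than $3r$ columns are selected. Try successive $\nu\in\tau\mathbb Z$, starting below the spectrum, and keep the first scan which finishes.

If $\nu\ge\lambda_{r+1}(\tilde A)$, then all but $r$ singular values of $F$ are at most $\gamma^2$, and the others are at most $2$. The volume spanned by $r'\ge r$ selected columns is then at least $\gamma^{r'}$ and at most $2^r\gamma^{2(r'-r)}$. This forces $r'\le3r$. The scan which is kept therefore has $\nu\le\lambda_{r+1}(\tilde A)+\tau$.

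A unit vector $w$ orthogonal to the selected columns satisfies $\|F^\top w\|\le\gamma\sqrt d$. Its projection onto the eigenspaces of $\tilde A$ with eigenvalues above $\nu+\tau$ is thus negligible. Hence $w^\top\tilde Aw\le\nu+2\tau$, and so $w^\top Aw\le\lambda_{r+1}(A)+5\tau$. This is (3). ∎
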